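\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Coding over Generations Has Nearly Optimal Worst-Case Decoding Cost among Scalar Linear Network Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random linear network coding delivers a file of $N$ packets as soon as the min-cut allows, but decoding takes about $N$ packet operations per packet. Coding over small generations is cheaper and loses throughput. We ask whether another code can do substantially better. We consider scalar linear schemes over any field, decoded by linear operations on whole packets. A scheme must attain a fixed fraction of the min-cut on every schedule of lossy broadcasts among $V$ nodes, and senders are not told of losses. We prove that every such scheme needs $\Omega(\min\{V,N\}/\log N)$ decoding operations per packet. For any fixed fraction below one, disjoint generations need only $\mathcal{O}(\min\{V\log V+\log N,N\})$, and are thus optimal within a factor $\mathcal{O}(\log^2N)$. The lower bound already holds in a two-hop network whose losses have known statistics and are independent over time, though correlated across relays. It also yields a lossless wired network, of exponential size, in which every scalar linear code leaves some receiver with $\Omega(N^2/\log N)$ operations.
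\end{abstract}

\section{Introduction}

A peer that downloads a file from a swarm is a coupon collector, and its trouble lies with the rare coupons. Its neighbors may hold them, but a neighbor with only a local view cannot tell which of its pieces are rare. Random linear network coding \cite{ho} removes the need to know, since every node sends a random combination of all it holds. Over a large field, a receiver can then decode at the first moment permitted by the min-cut, whatever the network does \cite{hkm}. For a file of $N$ packets, however, it performs about $N^2$ operations on packets.

On a single link this expense is avoidable, as Raptor codes approach capacity in linear time \cite{raptor}. In a network whose nodes recombine packets, the usual remedy is that of Chou et al.\ \cite{chou}: split the file into \emph{generations} of size $h$, and mix only within a generation. Li, Soljanin and Spasojevi\'c \cite{lss} quantified the resulting tradeoff between throughput and complexity on a unicast link through the \emph{collector's brotherhood} problem. They left general topologies aside, and observed that good tradeoffs are hard to obtain once coded packets must be combined again.

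Much effort has gone into obtaining them. Maymounkov et al.\ \cite{mhl} analyzed generations under adversarial schedules, in terms of the paths that carry the flow. Heidarzadeh and Banihashemi \cite{hb} sharpened the analysis for line networks. Other designs use overlapping generations \cite{hb,silva,lss2,tang} or coded batches \cite{bats}. These works show what particular codes achieve. The converses known to us concern other resources, such as parity-check density \cite{sason}, the block length processed by relays \cite{niesen}, or the number of coding nodes \cite{langberg}. They leave open whether some code has both the universality of random linear network coding and the decoding cost of a Raptor code.

We show that no scalar linear code does, when cost is counted in operations on whole packets. Suppose that a scheme must attain a fixed fraction of the min-cut, however small, on all broadcast schedules with $V$ nodes. Then it needs $\Omega(\min\{V,N\}/\log N)$ decoding operations per packet. This holds for any field, precode and header, and with free computation at the source and the relays. We also show that disjoint generations of size $\mathcal{O}(V\log V+\log N)$ attain any fixed fraction below one on all such schedules. In the worst case, therefore, no scalar linear scheme improves on disjoint generations by more than a factor $\mathcal{O}(\log^2N)$. When $V\ge N$, nearly quadratic decoding is unavoidable.

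Three ideas are borrowed. The upper bound uses Haeupler's projection analysis \cite{haeupler}. Our hard network hides rare packets among popular ones, as Dobzinski, Nisan and Oren \cite{dno} did with items in their communication lower bound for matching. To count decoders over an arbitrary field, we adapt the zero-pattern argument of R\'onyai, Babai and Ganapathy \cite{rbg}. It is classical that most matrices are expensive to apply. The difficulty here is that the code designer chooses the matrix, and the receiver may use any of its left inverses.

Sec.~\ref{sec:model} describes the network model and the schemes. Sec.~\ref{sec:results} gives the two bounds and the tradeoff they determine. Sec.~\ref{sec:conclusion} lists open questions. The longer proofs are in the Appendix.

\section{Coding over Generations}\label{sec:model}

\subsection{Coding over Generations in a Network}

There are $V$ nodes. One of them, the source, holds a file of $N$ packets, which are vectors of equal length over a field $\F$. A \emph{schedule} is a finite sequence of transmissions. In each, one node sends one packet, and some set of other nodes, possibly empty, hears it. The sender is not told this set. The schedule is independent of the random choices of the code.

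A \emph{route} to a receiver is a sequence of transmissions in increasing time order. The first is made by the source, each is heard by the sender of the next, and the last is heard by the receiver. The receiver's \emph{min-cut} is the largest number of routes no two of which share a transmission. A linear code cannot deliver the file unless the min-cut is at least $N$ \cite{hkm}.

For coding over generations, let $\F=GF(q)$ and split the file into $n$ disjoint generations of size $h=N/n$.

\paragraph{Encoding}
At each transmission the sender draws a generation uniformly at random. It sends a uniformly random linear combination of the packets it holds from that generation, or zero if it holds none. The header identifies the generation and gives the coding vector, which lies in $\F^h$.

\paragraph{Decoding}
A receiver succeeds when its coding vectors have rank $h$ in every generation. For each generation it selects $h$ independent packets and applies the inverse of their coding matrix.

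\paragraph{Computational Complexity}
A \emph{packet operation} forms $\alpha y+\beta y'$ from two available packets $y,y'$ and scalars $\alpha,\beta\in\F$. As in \cite{hb}, we count only operations on packets, and work on coefficients is free. The decoder above uses at most $h^2$ operations per generation, or $h$ per file packet.

\subsection{Extension to General Linear Schemes}

In a \emph{scalar linear scheme}, every packet is a linear combination of the file packets, described by a row vector in $\F^N$. A sender may choose any vector in the span of those it holds. The choice may depend on its identity, the time, shared or private randomness, and everything it has heard, including headers of unlimited length. Coding vectors and headers do not depend on the contents of the file. The field is arbitrary, and may be infinite. The schemes of \cite{ho,chou,mhl,hb,silva,lss2,tang,bats} are of this kind, also when preceded by a scalar linear precode.

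Let $A$ be the matrix whose rows are the received coding vectors. A \emph{decoder} is a sequence of packet operations, starting from the received packets, together with $N$ designated outputs among the received and computed packets. It applies a matrix $H$ to the received packets, and is correct if $HA=I$. It may be chosen with full knowledge of the schedule and of $A$.

For $\lambda\ge1$, let $\kappa^*(N,V,\lambda)$ be the infimum of the $\kappa\ge1$ for which some scalar linear scheme has the following property. On every schedule with $V$ nodes, each receiver with min-cut at least $\lambda N$ has, with probability at least $1/2$, a correct decoder with at most $\kappa N$ operations. Thus $\kappa^*$ is the decoding cost per packet of attaining a fraction $1/\lambda$ of the min-cut.

\subsection{Collector's Problem and Cuts}

On a unicast link, generations play the role of coupons, and the receiver needs about $h$ copies of each \cite{lss}. In a network, such a collection must be completed across every cut. Cuts vary with time, so their number grows with the length of the schedule. We will see that $\exp(\mathcal{O}(V\log V))$ of them represent all the others to any fixed accuracy.

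\section{Throughput and Complexity of Coding over Generations}\label{sec:results}

We write $\log$ for the logarithm to base $2$. For a binomial variable $X$ with mean $\mu$, we use the Chernoff bounds $\Pr[X\le(1-\xi)\mu]\le e^{-\xi^2\mu/2}$ for $0<\xi<1$, and $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\mu$ \cite{mu}.

\subsection{The Collector's Brotherhood Problem in a Network}

\begin{lemma}\label{lem:cuts}
Consider a schedule with $V$ nodes and a receiver with min-cut at least $C$, a positive integer. Let $0<\eta<1$, and let $X$ be binomial with $\lceil(1-\eta)C\rceil$ trials and success probability $1/n$. Then coding over $n$ generations of size $h$ fails at this receiver with probability at most
\[
n\left(V^2/\eta+1\right)^V E\bigl[\min\{1,q^{h-X}\}\bigr].
\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Here $X$ counts the copies of one coupon in a uniform sample. Apart from the min-cut, the network enters only through $V$.

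\begin{theorem}\label{thm:upper}
Let $N=nh$, $0<\epsilon\le1$, $0<\delta<1$, and
\begin{equation}\label{eq:h}
h\ge\frac{72}{\epsilon^2}\left(V\ln\frac{5V^2}{\epsilon}+\ln\frac{2N}{\delta}\right).
\end{equation}
Over any finite field and on any schedule with $V$ nodes, a receiver with min-cut at least $(1+\epsilon)N$ decodes all generations with probability at least $1-\delta$.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:cuts} with $C=\lceil(1+\epsilon)N\rceil$ and $\eta=\epsilon/4$. Then $E[X]\ge(1+\epsilon/2)h$, and hence $(1+\epsilon/4)h\le(1-\epsilon/6)E[X]$. The event $X\le(1+\epsilon/4)h$ therefore has probability at most $e^{-\epsilon^2h/72}$. Outside it, $q^{h-X}\le2^{-\epsilon h/4}\le e^{-\epsilon^2h/72}$. The failure probability is at most $2n(5V^2/\epsilon)^Ve^{-\epsilon^2h/72}\le\delta$.
\end{IEEEproof}

\subsection{A Lower Bound for All Scalar Linear Schemes}

Fix $\lambda\ge1$ and a positive integer $v\le N$, and put
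\begin{equation}\label{eq:param}
p=\frac1{96\lambda},\qquad s=\left\lceil\frac{2\lambda N}{v}\right\rceil,\qquad P=vs.
\end{equation}
The \emph{rare-packet network} has a source, $v$ relays and a receiver. The source broadcasts $P$ packets, and each independently is of one of two kinds.
\begin{itemize}
\item With probability $p$ it is \emph{popular}. Each relay then hears it independently with probability $1/2$.
\item Otherwise it is \emph{rare}. Exactly one relay, chosen uniformly, then hears it.
\end{itemize}
Relays are not told the kind of a packet. After the broadcast, each relay in turn sends $s$ packets, heard by the receiver alone. The receiver hears nothing else. All these statistics are known to the code designer.

\begin{theorem}\label{thm:lower}
Let $N\ge2$, $v\le N$ and
\begin{equation}\label{eq:kappa}
1\le\kappa\le\frac{v}{2^{27}\lambda^3\log N}.
\end{equation}
In the rare-packet network, the min-cut is at least $\lambda N$ with probability at least $1-e^{-P/50}$. Yet, for every scalar linear scheme over every field, a correct decoder with at most $\kappa N$ operations exists with probability at most $1/3$.
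\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The idea is as follows. The popular packets span only a small part of the file, so the receiver needs many rare ones. A relay cannot recognize its rare packets, so it can forward many of them only by mixing in many more popular ones. The receiver must cancel these, and a decoder that does so reveals which popular packets the relays heard. For fixed $\lambda$, that amounts to $\Omega(vN)$ random bits, whereas each operation accounts for only $\mathcal{O}(\log N)$ bits.

The proof uses one property of the scheme. Let $S_i\subseteq\{1,\dots,P\}$ be the set of packets heard by relay $i$.
\begin{quote}
$(\ast)$ Once the randomness of the scheme is fixed, the source's coding vectors $g_1,\dots,g_P$ are fixed. The $s\times N$ matrix $A_i$ sent by relay $i$ is then a function of $S_i$, with rows in the span of $\{g_e:e\in S_i\}$.
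\end{quote}

\subsection{The Tradeoff}

\begin{theorem}\label{thm:main}
For each $\lambda>1$ there are $\gamma_1,\gamma_2>0$ such that, for all $N\ge2$ and $V\ge3$,
\begin{align*}
\kappa^*(N,V,\lambda)&\ge\gamma_1\min\{V,N\}/\log N,\\
\kappa^*(N,V,\lambda)&\le\gamma_2\min\{V\log V+\log N,\;N\}.
\end{align*}
The upper bound is attained by coding over disjoint generations, possibly a single one.
\end{theorem}
\begin{IEEEproof}
Take $v=\min\{V-2,N\}\ge\min\{V,N\}/3$, and let $\kappa$ be the right side of (\ref{eq:kappa}). If $\kappa<1$, then $\kappa^*\ge\kappa$ by definition. Otherwise, suppose that a scheme has the property defining $\kappa^*$ with this $\kappa$. In the rare-packet network, with any extra nodes idle, it succeeds with probability at least $(1-e^{-P/50})/2>1/3$. This contradicts Theorem~\ref{thm:lower}, so again $\kappa^*\ge\kappa$.

For the upper bound, first take $n=1$, $C=N+1$ and $\eta=1/(N+2)$ in Lemma~\ref{lem:cuts}. The failure probability is at most $(V^2(N+2)+1)^V/q$. A large field thus gives $\kappa^*\le N$.

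Next choose $\epsilon\in(0,1]$ with $(1+\epsilon)^2\le\lambda$. Let $h_0$ be the ceiling of the right side of (\ref{eq:h}), with $\delta=1/2$ and with $2N$ in place of $N$. If $h_0>N$ we are done. Otherwise put $n=\lfloor N/h_0\rfloor$ and $h=\lceil N/n\rceil$. Then $h_0\le h\le2h_0$ and $nh\le N+n\le(1+\epsilon)N$. Pad the file with zeros to $nh$ packets and apply Theorem~\ref{thm:upper}. The decoder uses at most $nh^2\le4h_0N$ operations.
\end{IEEEproof}

In large networks the lower bound needs no broadcast. In still larger ones it survives full knowledge of the network, so that feedback about losses is of no use.

\begin{corollary}\label{cor:wired}
Let $N\ge2$, $\lambda\ge1$ and $\kappa_0=N/(2^{27}\lambda^3\log N)\ge1$.

(a) Suppose $V\ge(3\lambda+1)N+2$. For every scalar linear scheme there is a schedule, with each transmission heard by at most one node, on which a receiver with min-cut at least $\lambda N$ has a correct decoder with at most $\kappa_0N$ operations with probability less than $1/2$.

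(b) There is a finite acyclic network of lossless links, each carrying one packet, in which every receiver has min-cut at least $\lambda N$ and the following holds. Under every scalar linear code for $N$ packets, even one designed centrally for this network, some receiver has no correct decoder with at most $(\kappa_0-1)N$ operations.
\end{corollary}
\begin{IEEEproof}
Take $v=N$, so that $P\le3\lambda N$.

(a) Add $P$ forwarders. Only forwarder $e$ hears source packet $e$. It then transmits $v$ times. Its $i$th packet is heard by relay $i$ if $e\in S_i$, and is lost otherwise. The routes of the rare-packet network persist and $(\ast)$ holds. Average over the schedule as in Theorem~\ref{thm:main}.

(b) Link the source to $P$ forwarders. For each $i\le v$ and $S\subseteq\{1,\dots,P\}$, create a relay $(i,S)$. It has a link from each forwarder in $S$, and links to $s$ distributors of its own. For each tuple $(S_1,\dots,S_v)$ that gives min-cut at least $\lambda N$ in the rare-packet network, create a receiver linked from all distributors of $(1,S_1),\dots,(v,S_v)$.

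A linear code defines vectors $g_e$ and matrices $A_i(S)$ satisfying $(\ast)$. A receiver gets scalar multiples of the rows of the $A_i(S_i)$. These scalars can be absorbed into its decoder with at most $N$ further operations. If every receiver had a correct decoder with at most $(\kappa_0-1)N$ operations, the success probability in Theorem~\ref{thm:lower} would be at least $1-e^{-P/50}>1/3$.
\end{IEEEproof}

\begin{remark}
The restriction to operations on whole packets cannot be dropped. If packets may be cut into $N$ pieces, Strassen's algorithm \cite{strassen} applies any $N\times N$ matrix with the work of $\mathcal{O}(N^{1.81})$ packet operations.
\end{remark}

\begin{remark}
The lower bound is asymptotic. Its constant is too small to constrain codes of practical size, and it says nothing once $\log N$ exceeds $V$. It does not conflict with the linear-time codes cited above, whose guarantees concern other networks or a given rank distribution.
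\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined, within a factor $\mathcal{O}(\log^2N)$, how many packet operations a scalar linear scheme needs to attain a fixed fraction, below one, of the min-cut on all broadcast schedules. The answer is $\min\{V,N\}$ per packet up to logarithmic factors, and disjoint generations attain it.

The logarithmic gap remains, and we do not claim that the dependence on $\lambda$ in either bound is sharp. For $V$ much smaller than $N$, our hard network relies on correlated broadcast losses. It would be interesting to know the cost when losses are independent, or when all links are point-to-point. We also do not know whether the network of Corollary~\ref{cor:wired}(b) can have polynomial size.

\appendix
\subsection*{Proof of Lemma~\ref{lem:cuts}}

Fix $C$ routes that share no transmission. After removing loops, each visits a node at most once. Together they then have $T\le VC$ transmissions, which we number $1,\dots,T$ in time order. Let $u_j$ be the sender of transmission $j$, and $u'_j$ the next node on its route.

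Fix a generation. For a nonzero column vector $\phi\in\F^h$, say that a node \emph{knows} $\phi$ if it holds a coding vector $y$ of this generation with $y\phi\ne0$. If the generation cannot be decoded, there is a $\phi\ne0$ that the receiver never knows.

For this $\phi$, define $t_u\in\{0,\dots,T\}$ so that node $u$ knows $\phi$ just after transmission $j$ exactly when $j>t_u$. The source always knows $\phi$ and the receiver never does. Every route therefore contains a member of
\[
K=\{j:t_{u_j}<j\le t_{u'_j}\},
\]
and so $|K|\ge C$. At each $j\in K$ the sender knows $\phi$ but does not pass this knowledge on.

Put $a=\lfloor\eta C/V\rfloor+1$ and $l_u=a\lfloor t_u/a\rfloor$, and let
\[
K'=\{j:l_{u_j}+a-1<j\le l_{u'_j}\}\subseteq K.
\]
Each element of $K\setminus K'$ lies in some interval $(l_u,l_u+a-1]$. Hence $|K'|\ge C-V(a-1)\ge(1-\eta)C$. Each $l_u$ takes at most $T/a+1\le V^2/\eta+1$ values. Thus $K'$ belongs to a fixed family of at most $(V^2/\eta+1)^V$ sets, each of size at least $(1-\eta)C$.

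Fix a set in this family, and condition on the generations drawn at all transmissions. Suppose that $X'$ transmissions in the set drew our generation. Whatever the past, a sender that knows $\phi$ emits a vector $y$ with $y\phi=0$ with probability $1/q$. So the probability that all $X'$ senders know $\phi$ and emit such a vector is at most $q^{-X'}$. The probability that this happens for some $\phi\neq0$ is at most $\min\{1,q^{h-X'}\}$. Since $X'$ stochastically dominates $X$, a union bound over the family and the $n$ generations completes the proof.

\subsection*{Proof of Theorem~\ref{thm:lower}}

By (\ref{eq:param}) and (\ref{eq:kappa}),
\begin{equation}\label{eq:sizes}
2\lambda N\le P\le3\lambda N\le N^2,\quad N\ge v\ge2^{27}\lambda^3\log N.
\end{equation}

\emph{Step 1: The min-cut.}
We may let each rare packet select one of the $P$ relay transmissions uniformly, and be heard by the relay that makes it. The min-cut is at least the number of distinct transmissions selected. This number has mean at least $(1-e^{-(1-p)})P\ge0.6P$, and each of the $P$ independent packets changes it by at most one. By the bounded differences inequality \cite{mu}, it falls below $P/2$ with probability at most $\exp(-2(0.1P)^2/P)=e^{-P/50}$. Finally, $P/2\ge\lambda N$.

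\emph{Step 2: Useful combinations have large supports.}
Fix the randomness of the scheme, so that $(\ast)$ applies. Let $B$ be the set of popular packets. Let $Q_i\subseteq B$ and $R_i$ be the popular and the rare packets heard by relay $i$. Thus $S_i=Q_i\cup R_i$. Put $W_i=B\cup R_i$. Write $\langle S\rangle$ for the span of $\{g_e:e\in S\}$, and $Y_i\subseteq\langle S_i\rangle$ for the row space of $A_i$.

The $g_e$ may be linearly dependent, so supports need care. Call $e\in W_i$ \emph{isolated} in $W_i$ if $g_e\notin\langle W_i\setminus\{e\}\rangle$. Such an $e$ has the same coefficient in all representations of a vector $y\in\langle W_i\rangle$ as a combination of the vectors indexed by $W_i$. Let $\supp_i(y)$ be the set of isolated $e$ for which this coefficient is nonzero. For a subspace $Z$, let $\supp_i(Z)$ be the union of the supports of its vectors. If $Z\subseteq Y_i$, then $\supp_i(Z)\subseteq S_i$.

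\begin{lemma}\label{lem:wide}
Let $\tau=v/(2^{14}\lambda^2)$. There is a random subspace $U\subseteq\F^N$ with $E[\dim U]\le N/8$ such that, for every $i$ and every subspace $Z\subseteq Y_i$,
\begin{equation}\label{eq:wide}
|\supp_i(Z)|\ge\tau\dim\bigl((Z+U)/U\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $T\subseteq S_i$ let $Y_i(T)=\{y\in Y_i:\supp_i(y)\subseteq T\}$, which is a subspace. Let $T_i\subseteq S_i$ maximize
\[
\tau\dim Y_i(T)-|T|,
\]
with ties broken by a fixed rule. Comparison with the empty set gives $|T_i|\le\tau s$. Comparison with $T_i\cup\supp_i(Z)$ gives
\begin{equation}\label{eq:max}
|\supp_i(Z)|\ge\tau\dim\bigl((Z+Y_i(T_i))/Y_i(T_i)\bigr).
\end{equation}
Let $R_i^\circ$ consist of the elements of $R_i$ that are not isolated in $W_i$, and put $m=\lfloor\sqrt v\rfloor$. Define
\begin{align*}
U_0&=\langle B\cup R_1\cup\dots\cup R_m\rangle,\\
U&=U_0+\sum_{i=1}^v\langle R_i^\circ\cup(T_i\cap R_i)\rangle.
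\end{align*}
A vector in $Y_i(T_i)$ has coefficient zero on every isolated element outside $T_i$. Hence $Y_i(T_i)\subseteq U$, and (\ref{eq:wide}) follows from (\ref{eq:max}).

We bound $E[\dim U]$ in three parts. First, $E[\dim U_0]\le pP+ms$.

Second, fix a packet $e$ and $i>m$, and condition on $e\in R_i$. Given $B$, the $m+1$ sets $R_1,\dots,R_m,R_i\setminus\{e\}$ are exchangeable. If $e\in R_i^\circ$ and $g_e\notin U_0$, then the last of these sets is the only one that spans $g_e$ together with $B$. This has probability at most $1/(m+1)$. So the sets $R_i^\circ$ add at most $P/(m+1)$ to the expected dimension.

Third, $T_i$ is a function of $(W_i,S_i)$. Given this pair, each $e\in S_i$ is rare with probability
\[
\frac{(1-p)/v}{(1-p)/v+p/2}\le\frac2{pv}.
\]
Therefore $\sum_iE|T_i\cap R_i|\le2\tau s/p$. Altogether, by (\ref{eq:sizes}),
\[
E[\dim U]\le pP+\frac{2P}{\sqrt v}+\frac{2\tau s}{p}
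\le\frac N{32}+\frac N{32}+\frac N{16}.
\]
\end{IEEEproof}

Put $w_0=N/(2^{17}\lambda^2)$ and $w=\lceil w_0\rceil$. Let $\mathcal{G}$ be the event that $\dim U\le N/2$ and $|R_i|<w_0$ for all $i$. By (\ref{eq:sizes}), $w_0\ge6s\ge6E|R_i|$ and $w_0\ge2^{10}\log N$. The Markov and Chernoff bounds give
\begin{equation}\label{eq:good}
\Pr[\mathcal{G}\text{ fails}]\le\tfrac14+v2^{-w_0}\le\tfrac14+\tfrac1N.
\end{equation}

\emph{Step 3: A decoder singles out large supports.}
Write a decoding matrix as $H=[H_1\cdots H_v]$, with blocks of size $N\times s$. It is correct when
\begin{equation}\label{eq:correct}
\textstyle\sum_{i=1}^vH_iA_i=I.
\end{equation}
Put $\ell=\lfloor N/(4s)\rfloor+1$, so that $v/(12\lambda)\le\ell\le v$. For a list of distinct relays $i_1,\dots,i_\ell$, let $M_j$ be the column space of $[H_{i_1}\cdots H_{i_j}]$, with $M_0=\{0\}$. Let $M_j^\perp$ be the space of row vectors annihilating $M_j$, and set
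\[
Z_j=\{zH_{i_j}A_{i_j}:z\in M_{j-1}^\perp\}\subseteq Y_{i_j}.
\]

\begin{lemma}\label{lem:list}
If $\mathcal{G}$ and (\ref{eq:correct}) hold, then some list satisfies
\begin{equation}\label{eq:list}
|B\cap\supp_{i_j}(Z_j)|\ge w\quad\text{for }j=1,\dots,\ell.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U^\perp$ be the space of column vectors annihilated by $U$. It has dimension at least $N/2$, and (\ref{eq:correct}) gives $U^\perp\subseteq\sum_iH_iA_iU^\perp$.

Suppose that $i_1,\dots,i_{j-1}$ are chosen, with $j\le\ell$. Then $\dim M_{j-1}\le(\ell-1)s\le N/4$. So for some $i$, the image of $H_iA_iU^\perp$ modulo $M_{j-1}$ has dimension at least $N/(4v)$. This is positive, so $i$ is not yet listed. Take $i_j=i$.

That dimension is the rank of the bilinear form $(z,x)\mapsto zH_iA_ix$ on $M_{j-1}^\perp\times U^\perp$. The same rank equals $\dim((Z_j+U)/U)$. By (\ref{eq:wide}),
\[
|\supp_i(Z_j)|\ge\tau N/(4v)=2w_0.
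\]
Fewer than $w_0$ of these elements lie in $R_i$, and the rest lie in $B$.
\end{IEEEproof}

\emph{Step 4: Zero tests have few outcomes.}
The field may be infinite, so we cannot count decoders directly. We use an adaptive form of the bound in \cite{rbg}.

\begin{lemma}\label{lem:zero}
Suppose that a deterministic procedure accesses $\theta\in\F^k$ only through at most $L$ tests of whether $f(\theta)=0$. Each $f$ is a polynomial of degree at most $\Delta$, chosen according to the earlier answers. As $\theta$ varies, the procedure has at most $(L\Delta+1)^k$ different outputs.
\end{lemma}
\begin{IEEEproof}
For each answer sequence $\sigma$ that occurs, choose a point $\theta_\sigma$ producing it. Let $f_\sigma$ be the product of the polynomials found nonzero along $\sigma$, so that $f_\sigma(\theta_\sigma)\ne0$. Order the sequences lexicographically, with ``zero'' first. If $\sigma'<\sigma$, the polynomial at their first disagreement is a factor of $f_\sigma$ that vanishes at $\theta_{\sigma'}$. The matrix $(f_\sigma(\theta_{\sigma'}))$ is thus triangular with nonzero diagonal, and the $f_\sigma$ are linearly independent. They have degree at most $L\Delta$, so they lie in a space of dimension at most $(L\Delta+1)^k$.
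\end{IEEEproof}

\emph{Step 5: Counting.}
Put $c=\lfloor\kappa N\rfloor$, so that $N\le c\le N^2$. We may pad a decoder to exactly $c$ operations. Its \emph{shape} records the operands of each operation and the positions of the outputs. There are at most $(P+c)^{2c+N}\le N^{9c}$ shapes, and at most $v^\ell\le N^c$ lists. For a fixed shape, the entries of $H=H(\theta)$ are polynomials of degree at most $c$ in the scalars $\theta\in\F^{2c}$.

Condition on $B,R_1,\dots,R_v$. The sets $Q_i$ are then independent uniform subsets of $B$, while the sets $W_i$ and their isolated elements are fixed. Fix a shape and a list, and condition also on the $Q_i$ of the unlisted relays. Call $(Q_{i_1},\dots,Q_{i_\ell})$ \emph{cheap} if (\ref{eq:correct}) and (\ref{eq:list}) hold for some $\theta$. If $|B|<w$, no tuple is cheap, so assume $|B|\ge w$.

We recover a cheap tuple from zero tests on such a $\theta$ and $\ell(|B|-w)$ bits of advice. Proceed in the order $j=\ell,\ell-1,\dots,1$. At stage $j$ we know $Q_i$, and hence by $(\ast)$ also $A_i$, for all $i\notin\{i_1,\dots,i_j\}$. So we know the polynomial matrix
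\[
F_j(\theta)=I-\sum_{i\notin\{i_1,\dots,i_j\}}H_i(\theta)A_i.
\]
By (\ref{eq:correct}), the columns of $F_j-H_{i_j}A_{i_j}$ lie in $M_{j-1}$.

For each $e\in B$ isolated in $W_{i_j}$, fix a column vector $\phi_e$ with $g_e\phi_e=1$ and $g_{e'}\phi_e=0$ for all other $e'\in W_{i_j}$. The coefficient of $e$ in $y\in\langle W_{i_j}\rangle$ is $y\phi_e$. Therefore
\begin{align*}
e\in\supp_{i_j}(Z_j)&\iff H_{i_j}A_{i_j}\phi_e\notin M_{j-1}\\
&\iff F_j\phi_e\notin M_{j-1}.
\end{align*}
We decide the last condition by computing the rank of $[H_{i_1}\cdots H_{i_{j-1}}]$ with and without the column $F_j\phi_e$. A rank is found by enlarging a nonzero minor by one row and one column until this is impossible. That takes at most $N^3$ zero tests of degree at most $Nc\le N^3$.

This determines $B\cap\supp_{i_j}(Z_j)$, which is a subset of $Q_{i_j}$. If it has fewer than $w$ elements, the procedure aborts; by (\ref{eq:list}), this does not happen when the advice and $\theta$ come from a cheap tuple. Otherwise we place its $w$ smallest elements in $Q_{i_j}$, and read from the advice the membership of the other $|B|-w$ elements of $B$. This completes stage $j$.

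In total there are at most $2\ell|B|N^3\le N^7$ tests. For each fixed advice string, Lemma~\ref{lem:zero} allows at most $(N^{10}+1)^{2c}\le N^{22c}$ outputs. Among the $2^{\ell|B|}$ equally likely tuples, the fraction that are cheap is therefore at most $N^{22c}2^{-w\ell}$. By (\ref{eq:kappa}),
\[
w\ell\ge\frac{vN}{2^{21}\lambda^3}\ge64\,c\log N.
\]

Now sum over shapes and lists. By Lemma~\ref{lem:list}, the probability that $\mathcal{G}$ holds and a correct decoder with $c$ operations exists is at most $N^{32c}N^{-64c}=N^{-32c}$. With (\ref{eq:good}), such a decoder exists with probability at most $1/4+1/N+N^{-32c}<1/3$. This holds for every value of the scheme's randomness, and hence on average.

\end{document}
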